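# The shortest orthonormal coiflet of order $N$ has support length $3N+o(N)$

Claude

*Autonomous unpublished manuscript*

**List of symbols:**

- $\varphi,\psi$ - scaling function and its wavelet
- $H(\zeta)$ - mask of $\varphi$
- $N$ - order of the coiflet; $K=\lfloor N/2\rfloor$, $D=\lfloor 3N/2\rfloor$
- $L$ - length of the support of $\varphi$
- $v(n)$ - exponent of 2 in the integer $n$
- $|\cdot|_2$ - two-adic absolute value

**Keywords:** Coiflet; Minimal support; Multiscale approximation; Hammerstein system; Two-adic norm; All-pass filter

## Abstract

We determine how short the support of a coiflet can be. A coiflet of order $N$ is here a compactly supported orthonormal dyadic scaling function whose moments of orders $1,\dots,N-1$ about the origin vanish, together with the first $N$ moments of its wavelet. We prove that every such function, real or complex, has support length greater than $3N-\log_2N-5$. For real coiflets whose order satisfies an explicit divisibility condition, the length is at least $2\lfloor 3N/2\rfloor-1$, which is exactly the length of the classical tabulated coiflets. The condition holds for all even $N\le42$ and, in lower density, for at least $7/8$ of the even orders and $3/4$ of the odd orders. The proofs measure the filter coefficients with a two-adic absolute value. For large $N$ we also construct smooth real coiflets of length $3N+O(\sqrt N\log^2N)$, so the constant 3 is sharp.

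## 1. Introduction

We study the support of orthonormal scaling functions which, like their wavelets, have many vanishing moments. These functions, the coiflets, were introduced for numerical analysis [2, 6] and are used in curve estimation [1]. They also enter the multiscale algorithm of Hasiewicz [9] for recovering the non-linearity of a Hammerstein system.

Two parameters of the coiflet govern that algorithm. The order $N$ limits the smoothness exploited by the convergence rate stated in [9]. The support length $L$ is the number of terms in each evaluation of the estimate, and it fixes the width of the data window. Fast convergence and parsimony are the advantages claimed for the algorithm, so one needs to know how small $L$ can be for a given $N$.

The customary answer, $L=3N-1$ for even $N$, rests on a count of parameters. A real orthogonal filter with $L+1$ coefficients has $(L+1)/2$ degrees of freedom, and the moments impose $\lfloor3N/2\rfloor$ conditions. This count does not prove a lower bound. The equations are quadratic, and an overdetermined polynomial system may have solutions. Indeed, half of the moment conditions on the scaling function are known to follow from the others [3, 13], and the count already omits them. The only bound for all orders that we know from the literature is $L\ge2N-1$ [5, Chapter 6], which uses the moments of the wavelet alone.

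Earlier work has concentrated on constructions. Daubechies [6] reduced the design of a coiflet of order $2K$ and length $6K-1$ to $K$ quadratic equations and solved them for $K\le5$. Odd orders, with length $3N-2$, are treated in [3], and exact coefficients of the shortest filters are found in [4]. Moments about a non-integer point are considered in [3, 13]. Han [7] constructed complex symmetric analogues, centred at $1/2$, of arbitrarily high order and length about $4N$.

We show that the count is correct as a lower bound up to a logarithmic term for every order, and exactly, in the real case, for most orders. The main tool is an extension of the two-adic absolute value to the filter coefficients, a device known from Monsky's theorem on dissections of a square [12]. In the two-adic metric the points $1$ and $-1$, where the moment conditions are imposed, are close together. Moreover, orthogonality prevents the imaginary part of the frequency response from being much larger than its real part. These facts reduce the problem to counting zeros.

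Section 2 states the problem, and Section 3 collects the facts about two-adic norms. The results are given in Section 4 and applied to the identification algorithm in Section 5. Section 6 contains an example, and Section 7 lists conclusions and limitations. The proofs are in the Appendices.

## 2. Statement of the problem

Let $\varphi\in L^2(\mathbb R)$ be compactly supported, with orthonormal integer translates, $\int\varphi=1$, and

$$\varphi(t)=2\sum_{n=s_1}^{s_2}h_n\varphi(2t-n),\qquad h_{s_1}h_{s_2}\ne0. \tag{2.1}$$

The smallest interval containing its support is $[s_1,s_2]$, and we put $L=s_2-s_1$. Let $\psi$ be the associated wavelet. Following [5, Section 8.2], we call $\varphi$ a *coiflet of order $N$* if

$$\int t^k\varphi(t)\,dt=0\quad(1\le k<N),\qquad\int t^k\psi(t)\,dt=0\quad(0\le k<N). \tag{2.2}$$

Further moments may vanish as well. No assumption is made on the position of $[s_1,s_2]$ relative to the origin.

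Put $H(\zeta)=\sum h_n\zeta^n$ and $H^*(\zeta)=\sum\overline{h_n}\,\zeta^{-n}$. Orthonormality implies

$$H(\zeta)H^*(\zeta)+H(-\zeta)H^*(-\zeta)=1, \tag{2.3}$$

and (2.2) is equivalent to

$$H(\zeta)=1+O((\zeta-1)^N),\qquad H(\zeta)=O((\zeta+1)^N) \tag{2.4}$$

near $1$ and $-1$, respectively [5]. The goal is to find the least $L$ compatible with a given $N$.

*Remark 2.1:* Formula (3.19) of [9] displays only the first half of (2.2), with $N=r+1$. The coiflets to which that paper refers satisfy both halves, and both are assumed here.

## 3. Two-adic norms

For a non-zero integer $n$ let $|n|_2=2^{-v(n)}$. This absolute value extends to every finitely generated field of characteristic zero: to purely transcendental extensions by Gauss's lemma, and then to algebraic ones [11, Chapter XII]. We fix an extension to the field generated by the numbers $h_n$, $\overline{h_n}$, $\mathrm i$ and $\sqrt2$. It is multiplicative, and

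$$|a+b|_2\le\max(|a|_2,|b|_2),$$

with equality when $|a|_2\ne|b|_2$. For positive integers $n$ we have $1/n\le|n|_2\le1$.

By Gauss's lemma, for each $\rho>0$ the norm $\sum c_jX^j\mapsto\max_j|c_j|_2\rho^j$ is multiplicative on polynomials. For a Laurent polynomial $P$ with Taylor series $\sum c_j(\zeta-1)^j$, put

$$\|P\|_\rho=\sup_j|c_j|_2\,\rho^j,\qquad \rho\in\{1/2,1\}.$$

Both $\zeta$ and $\zeta^{-1}$ have integer Taylor coefficients, so multiplication by $\zeta$ preserves these norms. They are therefore multiplicative on Laurent polynomials as well. Write $P_\sigma(\zeta)=P(-\zeta)$. We need three properties.

(*a*) $\|P_\sigma\|_{1/2}=\|P\|_{1/2}$. Indeed, $-\zeta-1=-(\zeta-1)-2$ has norm $1/2$. Thus the substitution does not increase the norm, and it is an involution.

(*b*) If the exponents of $P$ lie in an interval of length $L$, then $\|P\|_1\le2^L\|P\|_{1/2}$. To see this, multiply $P$ by a power of $\zeta$ to get a polynomial of degree at most $L$.

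(*c*) If $P$ has $n$ zeros in $\{1,-1\}$, counted with multiplicity, then $\|P\|_1\ge2^n\|P\|_{1/2}$. This holds because $\|\zeta\pm1\|_\rho=\rho$ and $\|\cdot\|_1\ge\|\cdot\|_{1/2}$.

## 4. Length of the support

**Theorem 1:** Every real or complex coiflet of order $N\ge1$ satisfies

$$L+\log_2(L+2)\ge3N-3. \tag{4.1}$$

In particular, $L>3N-\log_2N-5$.

**Proof:** See Appendix A.

The logarithm arises because differentiation multiplies a coefficient by its index, which may be divisible by a high power of 2. For most orders this loss can be removed. We call $N$ *regular* if

$$v(D-l)<v\!\left(l\binom Kl\right)+\frac{l+\epsilon}2\qquad\text{for all }2\le l\le K, \tag{4.2}$$

where $\epsilon=5$ for even $N$ and $\epsilon=3$ for odd $N$.

**Theorem 2:** Every real coiflet of regular order $N$ satisfies

$$L\ge2D-1=\begin{cases}3N-1&\text{for even }N,\\3N-2&\text{for odd }N.\end{cases} \tag{4.3}$$

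All orders $N\le22$ and all even orders $N\le42$ are regular. Regular orders have lower density at least $7/8$ among the even numbers and at least $3/4$ among the odd numbers.

**Proof:** See Appendix B.

In particular, each of the five coiflets tabulated in [5, 6] has the shortest support possible for a real coiflet of its order.

*Remark 4.1:* Both proofs use only (2.3) and (2.4). The bounds therefore hold for all orthogonal filters with these moment properties, whether or not they generate an orthonormal scaling function.

Tables cover only finitely many orders, so a construction is needed to show that the constant 3 is sharp.

**Theorem 3:** There are absolute constants $C,\eta>0$ such that, for every sufficiently large $N$, there is a real coiflet of order $N$ with $\lfloor\eta N\rfloor$ continuous derivatives and

$$L\le3N+C\sqrt N\log^2N. \tag{4.4}$$

**Proof:** See Appendix C.

By Theorems 1 and 3, the least support length is $3N+o(N)$ for real as well as complex coiflets.

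## 5. Consequences for the identification algorithm

Given inputs $u_k$ and suitably delayed outputs $w_k$ of a Hammerstein system, the algorithm of [9] estimates a multiple of the non-linearity at the resolution level $m$ by

$$\frac{\sum_na_{mn}\varphi(2^mt-n)}{\sum_nb_{mn}\varphi(2^mt-n)},\qquad a_{mn}=\sum_kw_k\varphi(2^mu_k-n),\quad b_{mn}=\sum_k\varphi(2^mu_k-n). \tag{5.1}$$

The index $n$ runs over the $L$ integers in $(2^mt-s_2,\,2^mt-s_1]$.

**Corollary:** If $\varphi$ is a coiflet of order $N$, the sums over $n$ in (5.1) run over more than $3N-\log_2N-5$ indices. They run over at least $2D-1$ indices if $\varphi$ is real and $N$ is regular. For large $N$, some bounded real coiflet needs only $3N+O(\sqrt N\log^2N)$ indices.

*Remark 5.1:* The corollary concerns the cost of using coiflets. The approximation order of the multiscale projection depends only on the moments of $\psi$ [8], and order $N$ is already attained with $L=2N-1$. Coiflets have the further property that the expansion coefficients of a smooth function equal, to order $N$, its rescaled values at the points $n/2^m$. Our results show that this property costs asymptotically exactly 50 percent more support.

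## 6. Example

Take $N=4$ and suppose that a real coiflet has $L\le9$. Put $y=\sin^2(\xi/2)$. The moment conditions and orthogonality force

$$\operatorname{Re}H(e^{\mathrm i\xi})=1-5y^4+4y^5+y^4(1-y)^2e(y)$$

for a polynomial $e$ satisfying

$$2\,(5-e(0))=(10+e(1))^2. \tag{6.1}$$

The degree of $e$ depends on the position of the support, and (6.1) has many real solutions. However, Appendix B shows that $L\le9$ forces every coefficient of $e$ to have two-adic absolute value at most $1/4$. The left side of (6.1) then has absolute value $1/2$, while the right side has absolute value $1/4$. Since $L$ is always odd, $L\ge11$, the length attained in [6].

## 7. Conclusions

The results can be summarized as follows.

1. The shortest coiflet of order $N$ has support length $3N+o(N)$.
2. Neither complex coefficients nor a different position of the support can shorten the classical length by more than a logarithmic term.
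3. For real coiflets of regular order, no shortening is possible.

They have the following limitations.

1. For irregular orders, and for complex coiflets, we do not prove (4.3). The gap is less than $\log_2N+4$.
2. Theorem 3 is asymptotic. It does not show that (4.3) is attained for every order.
3. The moments of $\varphi$ are taken about an integer point. A non-integer centre can give a shorter filter [3, 13], and our lower bounds do not cover that case.

## Appendix A. Proof of Theorem 1

Put $E=(H+H^*)/2$ and $G=(H-H^*)/(2\mathrm i)$. By (2.3),

$$E^2+E_\sigma^2+G^2+G_\sigma^2=1,\qquad 2(1-E)=(1-H)(1-H^*)+H_\sigma H^*_\sigma. \tag{A.1}$$

Since $H^*$ also satisfies (2.4), the second identity shows that $E-1$ vanishes to order $2N$ at $1$. Also, $E$ vanishes to order $N$ at $-1$. Thus $E'$ has at least $3N-2$ zeros in $\{1,-1\}$.

Let $\mu=\|E\|_{1/2}$. As $E(1)=1$, we have $\mu\ge1$.

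*I. Upper bound on $\|E\|_1$:* Put $\Omega=G+\mathrm iG_\sigma$. Then

$$\Omega\Omega_\sigma=\mathrm i(G^2+G_\sigma^2)=\mathrm i(1-E^2-E_\sigma^2),\qquad2G=\Omega-\mathrm i\Omega_\sigma.$$

Multiplicativity and property (*a*) give $\|\Omega\|_{1/2}\le\mu$, and so $\|G\|_{1/2}\le2\mu$. Hence $\|H\|_{1/2}$ and $\|H^*\|_{1/2}$ are at most $2\mu$. Applying (*b*) to $H$ and $H^*$ separately, we get

$$\|E\|_1\le2\max(\|H\|_1,\|H^*\|_1)\le2^{L+2}\mu. \tag{A.2}$$

*II. Lower bound on $\|E\|_1$:* Write $E=1+\sum_{j\ge1}c_j(\zeta-1)^j$. By (*a*),

$$\|E-1\|_{1/2}=\|E_\sigma-1\|_{1/2}\ge|E(-1)-1|_2=1.$$

Since the numbers $|c_j|_2$ are bounded, $\mu=|c_j|_22^{-j}$ for some $j\ge1$. From $|c_j|_2\le\|E\|_1$ and (A.2) we get $j\le L+2$. Therefore

$$\|E'\|_{1/2}\ge|jc_j|_2\,2^{1-j}\ge\frac{2\mu}{L+2}.$$

Property (*c*) now gives

$$\|E\|_1\ge\|E'\|_1\ge\frac{2^{3N-1}\mu}{L+2}.$$

Comparison with (A.2) proves (4.1). If $L+2\le3N$, it follows that $L\ge3N-3-\log_2(3N)>3N-\log_2N-5$. Otherwise the last bound is immediate. □

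## Appendix B. Proof of Theorem 2

In this appendix $|\cdot|$ means $|\cdot|_2$. Since $H(1)=1$ and $H(-1)=0$, we have $L\ge1$, which settles $N=1$. Moreover $L$ is odd, since otherwise the coefficient of $\zeta^L$ in (2.3) would not vanish.

Let $N\ge2$ be regular, put $d=D-1$, and suppose, contrary to (4.3), that $L\le2d-1$.

*I. Reduction to polynomials:* Put $\zeta=e^{\mathrm i\xi}$, $y=\sin^2(\xi/2)$ and $x=4y(1-y)=\sin^2\xi$. For a polynomial $P$ in $y$, let $P_j$ be the coefficient of $y^j$ and let $P_\sigma(y)=P(1-y)$. Since $H$ has real coefficients,

$$H(\zeta)=E(y)+\mathrm i\sin\xi\,F(y),\qquad E^2+E_\sigma^2+x(F^2+F_\sigma^2)=1, \tag{B.1}$$

with real polynomials $E$ and $F$.

Let $M=\lceil N/2\rceil$. By (2.4) and (A.1), $y^N$ divides $E-1$, $y^M$ divides $E_\sigma$, and $y^K$ divides $F$ and $F_\sigma$. Hence

$$E=E^\circ+\Pi e,\qquad\Pi=y^N(1-y)^M,$$

where $e$ is a polynomial and $E^\circ$ is the maximally flat polynomial [10]

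$$E^\circ=\sum_{j<N}\binom{N+M-1}jy^j(1-y)^{N+M-1-j}=1-Nc\int_0^yt^{N-1}(1-t)^{M-1}dt,\qquad c=\binom{N+M-1}N.$$

Thus $E^\circ=1+\sum_l\lambda_ly^{D-l}$, with the integer coefficients

$$\lambda_l=\pm\frac{Nc\binom Kl}{D-l}\quad(N\text{ odd},\ 0\le l\le K),\qquad\lambda_l=\pm\frac{2lc\binom Kl}{D-l}\quad(N\text{ even},\ 1\le l\le K). \tag{B.2}$$

For even $N$ we have $E=1-(c-e(0))y^{2K}+\cdots$ and $E_\sigma=(2c+e(1))y^K+\cdots$. The coefficient of $y^{2K}$ in (B.1) then gives

$$2\,(c-e(0))=(2c+e(1))^2. \tag{B.3}$$

*II. Size of $F$:* We use the multiplicative norm $\|P\|=\max_j|P_j|2^{j/2}$. It is the largest absolute value of a coefficient of $P$ in the variable $Y=\sqrt2y$. For polynomials of norm at most 1, write $P\equiv P_*$ if $\|P-P_*\|<1$. The classes form a polynomial ring in $Y$ over a field of characteristic 2. A dot will denote $d/dY$.

The substitution $\sigma$ sends $Y$ to $Y+\sqrt2(1-\sqrt2Y)$. For $\|P\|\le1$, Taylor's formula gives $(P_\sigma-P)/\sqrt2\equiv\dot P$. Therefore

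$$\tfrac12(P^2+P_\sigma^2)=PP_\sigma+\tfrac12(P_\sigma-P)^2\equiv(P+\dot P)^2. \tag{B.4}$$

Differentiation lowers the degree of a non-zero class, so the right side is non-zero when $\|P\|=1$. By scaling, $\|P^2+P_\sigma^2\|=\|P\|^2/2$ for every $P$.

The polynomial $(E-1)/y^N$ equals $-1$ at $y=1$, so its norm is at least 1. Hence $\|E\|\ge2^{N/2}\ge2$. Since $\|x\|=1/2$, equation (B.1) yields

$$\|F\|=\sqrt2\,\|E\|. \tag{B.5}$$

*III. Use of the support:* The $2d$ functions $y^j$ and $\zeta y^j$, $0\le j<d$, form a basis of the Laurent polynomials with exponents in $[1-d,d]$. Since $L\le2d-1$, there are an integer $k$ and real polynomials $p,q$ with

$$H=\zeta^k\,(p(y)+\zeta q(y)),\qquad\deg p,\ \deg q\le d-1. \tag{B.6}$$

Define polynomials in $y$ by $T_k=\cos k\xi$ and $U_k=\sin k\xi/\sin\xi$. Then $E=pT_k+qT_{k+1}$ and $F=pU_k+qU_{k+1}$, whence

$$p=U_{k+1}E-T_{k+1}F,\qquad q=T_kF-U_kE. \tag{B.7}$$

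Both $2T_k$ and $U_k$ are integer polynomials in $4y$, and $T_k(0)=1$. Thus $\|T_k-1\|<1$ and $\|U_k\|\le1$. By (B.5), $\|p\|,\|q\|\le\sqrt2\|E\|$.

The coefficient of $y^l$ in $T_k$ or $T_{k+1}$ has absolute value at most $2\cdot4^{-l}$. So for $j>d$,

$$|E_j|\le\max_{n\le d-1}2^{(1-n)/2}\cdot2\cdot4^{n-j}\,\|E\|=4^{d-j}2^{-d/2}\|E\|. \tag{B.8}$$

Put $\omega=2^{-d/2}\|E\|/4$. For $j>d$ we obtain $|E_j|\le\omega$ and $\|E_jy^j\|<\|E\|$.

Now $\deg\Pi>d$, and the quotient of $y^j$ by $\Pi$ is either zero or an integer polynomial of degree $j-\deg\Pi$. Consequently

$$|e_j|\le\omega\ \text{ for all }j,\qquad\|\Pi e\|<\|E\|. \tag{B.9}$$

In particular $\|E^\circ\|=\|E\|\ge2$, which means that

$$\omega=\max_l\,2^{-(l+3)/2}|\lambda_l|. \tag{B.10}$$

*IV. Odd orders:* Here $\lambda_0=E_D-(\Pi e)_D$, so $|\lambda_0|\le\omega$. By (B.2) and (B.10), some $l\ge1$ satisfies

$$v(D-l)\ge v(D)+v\!\left(\binom Kl\right)+\frac{l+3}2.$$

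As $v(D-l)>v(D)$, we have $v(D)=v(l)$. For $l=1$ the inequality reads $v(3K)\ge v(K)+2$, which is false. For $l\ge2$ it contradicts (4.2).

*V. Even orders:* By (B.10), $\omega\le1/4$. If $\omega<|c|$, the left side of (B.3) has absolute value $|c|/2$, while the right side has absolute value at most $|c|/4$. Hence $|c|\le\omega$.

Regularity says that every term of (B.10) with $l\ge2$ is less than $|c|$. The maximum is therefore attained only at $l=1$. With $\lambda=\lambda_1=\pm2Kc/d$, we get

$$|c|\le\omega=\frac{|\lambda|}4,\qquad\|E\|=2^{d/2}|\lambda|,\qquad\|E-\lambda y^d\|<\|E\|,\qquad|E_d-\lambda|\le\frac{|\lambda|}4. \tag{B.11}$$

The first relation shows that $8$ divides $d=3K-1$. Thus $d$ is even and $K$ is odd. We exclude this remaining case by showing that $e(0)$ is too far from every integer to satisfy (B.3).

Divide (B.1) by $2\Lambda^2$, where $\Lambda=\lambda(\sqrt2)^{-d}$, and put $\Phi=\sqrt2F/\Lambda$. We have $E/\Lambda\equiv Y^d$, $\|\Phi\|=1$ and $x/2\equiv Y^2$. So (B.4) gives $\Phi+\dot\Phi\equiv Y^{d-1}$. Second derivatives vanish in characteristic 2. Differentiating, we find $\dot\Phi\equiv Y^{d-2}$, and hence $\Phi\equiv Y^{d-1}+Y^{d-2}$. By (B.7), $\|q-F\|<\|F\|$, so

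$$|q_{d-1}|=2|\lambda|,\qquad|q_{d-2}|=2^{3/2}|\lambda|. \tag{B.12}$$

Replacing $H(\zeta)$ by $H(1/\zeta)$ preserves $E$ and changes $k$ to $-k-1$. We may thus assume that $k$ was even from the start. If $k=0$, then $\deg E\le d$ and $e=0$, contrary to (B.3). So $k\ne0$.

The standard expansions of the Chebyshev polynomials are

$$T_k=\sum_{l\ge0}\frac{(-4y)^l}{(2l)!}\prod_{n=0}^{l-1}(k^2-n^2),\qquad U_k=k\sum_{l\ge0}\frac{(-4y)^l}{(2l+1)!}\prod_{n=1}^{l}(k^2-n^2).$$

For $l\ge1$ we have $v((2l+1)!)=v((2l)!)\le2l-1$. Also, $4$ divides $k^2-n^2$ for even $n$. It follows that

$$T_k=1+k^2\tau,\qquad U_k=k(1+uy+\vartheta),$$

where the number $u$ and the polynomials $\tau,\vartheta$ satisfy

$$|u|=\tfrac12,\qquad\|\tau\|\le1,\qquad\max_l|\tau_l|\le\tfrac12,\qquad\|\vartheta\|\le2^{-3/2}.$$

Let $g=p+(1-2y)q$, so that $\deg g\le d$ and $g_d=-2q_{d-1}$. From $H=\zeta^k(g+\mathrm i\sin\xi\,q)$ we get

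$$E=gT_k-xqU_k,\qquad g=ET_k+xFU_k.$$

Since $\|xq\|=\|xF\|=2^{-1/2}\|E\|$, the second identity gives

$$\|g-E\|\le2^{-1/2}|k|\,\|E\|. \tag{B.13}$$

Together with (B.11), this yields $\|g-\lambda y^d\|<\|E\|$ and $|g_d-\lambda|\le2^{-3/2}|\lambda|$.

Let $\ell(P)$ be the value at $0$ of the quotient of $P$ by $\Pi$. The numbers $\ell(y^j)$ are integers. They vanish for $j\le d$, and $\ell(y^{d+1})=-1$. Hence $|\ell(P)|\le2^{-(d+1)/2}\|P\|$. The same bound holds for the value of the quotient at $1$. Applied to $E-g$, it gives

$$|e(1)|\le|2k\lambda|. \tag{B.14}$$

Now consider the four terms in

$$e(0)=\ell(E)=-k\,\ell(xq)-ku\,\ell(yxq)-k\,\ell(\vartheta xq)+k^2\ell(g\tau),$$

and put $\theta=2^{-3/2}|k\lambda|$.

1. The first term equals $2kg_d$. It differs from $2k\lambda$ by at most $\theta/2$ in absolute value.
2. The number $\ell(yxq)$ is $4q_{d-2}$ plus an integer multiple of $4q_{d-1}$. By (B.12), the second term has absolute value exactly $\theta$.
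3. The bound on $\ell$ shows that the third term has absolute value at most $\theta/2$.
4. We have $|\ell(\lambda y^d\tau)|\le|\lambda|/2$ and $|\ell((g-\lambda y^d)\tau)|<2^{-1/2}|\lambda|$. So the fourth term has absolute value less than $\theta$.

Thus $|e(0)-2k\lambda|=\theta$. This is not an integer power of 2, whereas $c-2k\lambda$ is an integer. With $\mu=\max(|c|,|2k\lambda|)\le1/4$, we obtain

$$|c-e(0)|=\max(|c-2k\lambda|,\theta)\ge2^{-1/2}\mu.$$

The left side of (B.3) therefore has absolute value at least $2^{-3/2}\mu$. By (B.14), the right side has absolute value at most $\mu^2\le\mu/4$. This contradiction proves (4.3).

*VI. Frequency of regular orders:* Let $N=2K$. Condition (4.2) holds at $l=3$, because $v(3\binom K3)\ge v(3K-3)-1$. Failure at an odd $l\ge5$ requires $v(3K-l)\ge(l+5)/2$. Failure at an even $l$ requires $v(3K-l)\ge l/2+4$. Each requirement defines one residue class of $K$, and the densities of these classes sum to $1/16+1/16$. For $K\le X$ only $O(\log X)$ values of $l$ can fail. So at most $X/8+O(\log X)$ of these orders are irregular.

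For $K\le21$, failure would require $3K-l=32$ with $l\in\{2,5\}$. This is impossible modulo 3.

Let $N=2K+1$. If (4.2) fails at $l$, then $3K+1-l$ is even. Hence $l$ or $K$ is even, and so is $l\binom Kl=K\binom{K-1}{l-1}$. It follows that $v(3K+1-l)\ge\lceil(l+5)/2\rceil$. The corresponding densities, for $l\ge2$, sum to $1/4$, and the same count applies.

For $K\le10$, failure would require $3K+1-l=16$ with $l\in\{2,3\}$, that is, $K=6$ and $l=3$. In that case (4.2) reads $4<5$ and holds. □

## Appendix C. Proof of Theorem 3

Here $|\cdot|$ is the ordinary absolute value. It suffices to treat $N=2K$ with $K$ large. The letters $c,C$ denote positive absolute constants, and $X\lesssim X'$ means $X\le e^{C\log^2K}X'$. Put

$$\tilde P(z)=P(1/z),\qquad x=\frac{2-z-z^{-1}}4,\qquad s=x^K,\qquad R=e^{(\log^2K)/K}.$$

The map $z\mapsto x$ takes $\{|z|>1\}$ conformally onto $\mathbb C\setminus[0,1]$, and it is $\frac12$-Lipschitz on $\{|z|\ge1\}$.

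We seek real Laurent polynomials $A,B$ such that

$$A\tilde A+B\tilde B=2,\qquad A=1+O((z-1)^{2K}),\qquad B=z^{-1/2}+O((z-1)^{2K}). \tag{C.1}$$

Then $H(\zeta)=\frac12(A(\zeta^2)+\zeta B(\zeta^2))$ satisfies (2.3) and (2.4). A rational solution is $A=1$ with $B$ equal to Thiran's all-pass filter [15]; see [14] for wavelets built from all-pass filters. We truncate this solution and correct the error.

*I. The all-pass filter:* With $(a)_k$ denoting the rising factorial, let

$$Q(z)=\sum_{k=0}^K\binom Kk\frac{(-1/2)_k}{(K+1/2)_k}(-z)^k=1-\sum_{k=1}^K\delta_k(-z)^k,\qquad\Theta=\frac{\tilde Q}Q.$$

The function $z^{-1/4}Q-z^{1/4}\tilde Q$ is a constant multiple of the divided difference of $\nu\mapsto z^\nu$ at the $2K+2$ nodes $\pm(k-\frac14)$, $0\le k\le K$. It therefore vanishes to order $2K+1$ at $z=1$.

Put $\alpha_k=|\binom{1/2}k|$, so that $\alpha_k\asymp k^{-3/2}$ and $\sum_{k\ge1}\alpha_k=1$. Then

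$$0<\delta_k=\alpha_k\prod_{l=0}^{k-1}\frac{K-l}{K+l+1/2}\le\alpha_ke^{-k^2/(4K)}.$$

For $\varrho=e^{\gamma/\sqrt K}$ with $0<\gamma\le1/8$, it follows that

$$1-\sum_k\delta_k\varrho^k\ge\sum_{k\ge1}\alpha_k\left(1-e^{\gamma k/\sqrt K-k^2/(4K)}\right).$$

The negative terms have $k<4\gamma\sqrt K$, and their sum is at least $-C\gamma K^{-1/4}$. The terms with $k\ge\sqrt K$ sum to at least $cK^{-1/4}$. Fixing $\gamma$ small, we get

$$\operatorname{Re}Q\ge cK^{-1/4},\qquad|Q|\le2\qquad\text{for }|z|\le\varrho. \tag{C.2}$$

In particular, $\Theta=z^{-1/2}+O((z-1)^{2K+1})$.

Let $f=z^{-1/2}\tilde\Theta$, with the principal branch. Estimates on the negative axis will follow by continuity. The Laurent polynomial $z(Q'\tilde Q-Q\tilde Q')-Q\tilde Q/2$ has exponents in $[-K,K]$. It vanishes to order $2K$ at $1$, because $f'$ does. So it equals $\kappa s$ for a constant $\kappa$, and

$$zf'=\kappa z^{-1/2}s/\tilde Q^2. \tag{C.3}$$

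Evaluation at $z=-1$ gives $-\kappa=2Q(-1)\sum k\delta_k+Q(-1)^2/2$. Hence $cK^{-1/2}\le-\kappa\le CK$.

For $|z|>1$ we use $x$ as the variable. Then (C.3) becomes

$$f=1+x^{K+1}\int_0^1t^K\chi(tx)\,dt,\qquad\chi(x)=\frac{4\kappa z^{-1/2}}{(z^{-1}-z)\tilde Q^2},$$

and (C.2) gives

$$K^{-C}\le|\chi(x)|\,|x(1-x)|^{1/2}(1+|x|)^{1/2}\le K^C. \tag{C.4}$$

The integral $\int_0^1\big|1-t|x|\big|^{-1/2}dt$ is bounded uniformly in $x$. Consequently

$$|f-1|\le K^C|s|\qquad\text{for }|z|\ge1,\ |x|\le2. \tag{C.5}$$

We also need the lower bound

$$|\tilde\Theta|\ge K^{-C}|s|\qquad\text{for }|z|>1,\ |x|\ge R. \tag{C.6}$$

By (C.2), $\log\tilde Q$ is analytic and $O(\log K)$ for $x\notin[0,1]$. Cauchy's estimate and direct differentiation of the other factors give $|x\chi'(x)/\chi(x)|\le CK/\log K$ for $|x|\ge\sqrt R$. Thus, for $|x|\ge R$ and $R^{-1/2}\le t\le1$,

$$|\chi(tx)/\chi(x)-1|\le t^{-CK/\log K}-1.$$

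For $t<R^{-1/2}$, (C.4) gives $|\chi(tx)/\chi(x)|\le K^Ct^{-3/2}\big(1+\big|1-t|x|\big|^{-1/2}\big)$, while $t^{K-3/2}\le e^{-(\log^2K)/3}$. Integration yields

$$f=1+(1+o(1))\frac{x^{K+1}\chi(x)}{K+1},$$

uniformly for $|x|\ge R$. By (C.4), the second term has modulus at least $K^{-C}|s||z|^{-1/2}$, which exceeds 2. This proves (C.6).

*II. Truncation:* Let $J=\lceil C_1\sqrt K\log^2K\rceil$ and $\varepsilon=\varrho^{-J}$, where $C_1$ is a large constant. The implied constants below do not depend on $C_1$ once $J\le K$. Define

$$\mathcal G=\{|z|<\varrho\}\cup\{|z|\ge1,\ |x|<1/R\},\qquad\Gamma_j=\{|z|>1,\ |x|=R^j\}\quad(j=1,2).$$

We have $4|x|=|z|+|z|^{-1}-2\cos\arg z$. Hence the unit circle $\mathbb T$, $\partial\mathcal G$, $\Gamma_1$ and $\Gamma_2$ are nested Jordan curves, in this order. Their lengths are bounded, and their mutual distances are at least $1/K$.

By (C.2) and (C.5), $Q$ has no zeros in the closure of $\mathcal G$. On $\partial\mathcal G$ we have $|\Theta/s|\lesssim1$ and $|z|\ge\varrho$.

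The only poles of $\Theta/(z^Js)$ in $\mathcal G$ are at $0$ and $1$, of orders $J$ and $2K$. Let $B_0$ be $z^Js$ times the sum of the two principal parts. It is a real Laurent polynomial with exponents in $[-K,K+J-1]$, and $B_0=\Theta+O((z-1)^{2K})$. Put

$$I(z)=\frac{z^J}{2\pi\mathrm i}\oint_{\partial\mathcal G}\frac{\Theta(u)\,du}{u^Js(u)(u-z)}.$$

By the residue theorem, $B_0=\Theta-sI$ inside $\mathcal G$ and $B_0=-sI$ outside. Moreover, $|I|\lesssim\varepsilon|z|^J$ on the closed unit disc and on $\Gamma_1$.

For $|z|\ge1$ we have $\tilde B_0=\tilde\Theta-s\tilde I$. If $C_1$ is large enough, (C.5) and (C.6) give

$$|\tilde B_0|\lesssim1\ \text{ on }\mathbb T\cup\Gamma_1,\qquad|\tilde B_0|\ge K^{-C}|s|\ \text{ on and outside }\Gamma_1. \tag{C.7}$$

Introduce the norm $[P]=\max_{\mathbb T\cup\Gamma_1}|P(z)|/|z|^J$. Then $[B_0]\lesssim1$. The Laurent polynomial $W_0=(1-B_0\tilde B_0)/s$ has exponents in $[-K-J,K+J]$, and

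$$[W_0]\lesssim\varepsilon. \tag{C.8}$$

Indeed, $W_0=\tilde\Theta I+\Theta\tilde I-sI\tilde I$ on $\mathbb T$. On $\Gamma_1$, both $1$ and $|B_0\tilde B_0|$ are $\lesssim\varepsilon|z|^J$.

*III. Correction:* We first solve the linearized equation.

**Lemma:** Let $W=\tilde W$ be a real Laurent polynomial with exponents in $[-2K-J,2K+J]$. There are real polynomials $a,b$ of degree at most $K+J$, depending linearly on $W$, such that

$$a+\tilde a+\tilde B_0b+B_0\tilde b=W,\qquad[a],[b]\lesssim[W].$$

*Proof:* Let $b$ be $z^J$ times the polynomial part at infinity of $W/(z^J\tilde B_0)$. By (C.7), its degree is at most $K+J$. The maximum principle for $W/(z^Js^2)$ outside $\Gamma_1$, together with (C.7), gives $|W/(z^J\tilde B_0)|\lesssim[W]$ on $\Gamma_2$. The polynomial part is the Cauchy integral over $\Gamma_2$, so $[b]\lesssim[W]$.

The remainder $W_1=W-\tilde B_0b-B_0\tilde b$ satisfies $W_1=\tilde W_1$ and is $O(z^{K+J-1})$ at infinity. Since $|\tilde b|\le[b]$ for $|z|\ge1$, we have $[W_1]\lesssim[W]$. Let $a$ consist of the positive powers in $W_1$ and half of its constant term. Then $|a|\le(K+J)[W_1]$ on $\mathbb T$. The identity $a=W_1-\tilde a$ gives the bound on $\Gamma_1$. □

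Map a pair $(a,b)$ of real polynomials of degree at most $K+J$ to the pair given by the Lemma for

$$W=W_0-s(a\tilde a+b\tilde b).$$

If $[a],[b]\le t$, then by (C.8) both components of the image have norm at most $\Lambda(\varepsilon+t^2)$, where $\Lambda=e^{C\log^2K}$. Choose $C_1$ so large that $\Lambda^2\varepsilon\to0$, and take $t=2\Lambda\varepsilon$. The map then sends the ball of radius $t$ into itself. By Brouwer's theorem it has a fixed point.

For this fixed point, $A=1+sa$ and $B=B_0+sb$ satisfy (C.1). Their exponents lie in $[-K,2K+J]$. Hence $L\le6K+2J+1$, which is (4.4).

*IV. Orthonormality and smoothness:* Let $\zeta=e^{\mathrm i\xi}$ with $|\xi|\le\pi/2$, and $z=\zeta^2$. Then $s=\sin^{2K}\xi$, $|f|=1$, and

$$H(\pm\zeta)=\tfrac12(1\pm1/f)+o(1)\,s \tag{C.9}$$

uniformly in $\xi$. By (C.3), $zf'/f=\kappa s/|Q|^2\le0$, so $\arg f=2\arg Q-\xi$ is monotone. By (C.2), it equals $\mp\pi/2$ at $\xi=\pm\pi/2$. Thus $\operatorname{Re}f\ge0$, and $H(e^{\mathrm i\xi})\ne0$ for $|\xi|\le\pi/2$. A mask with this property, $H(1)=1$ and (2.3) generates an orthonormal scaling function [5, Section 6.3].

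Write $|H(e^{\mathrm i\xi})|=|\cos(\xi/2)|^{2K}V(\xi)$. From $|H|\le1$, (C.5) and (C.9) we get $V\le K^C\beta^{2K}$, where $\beta$ is $2\pi$-periodic and

$$\beta(\xi)=\begin{cases}1/\cos(\xi/2),&|\xi|\le\pi/2,\\2|\sin(\xi/2)|,&\pi/2\le|\xi|\le\pi.\end{cases}$$

The function $\beta$ is continuous and at most 2. It equals 2 only at odd multiples of $\pi$, where $\beta(2\xi)=1$. So $\sup\beta(\xi)\beta(2\xi)=4^{1-\eta_0}$ with an absolute constant $\eta_0>0$. Grouping the factors of the infinite product for $\hat\varphi$ in pairs [5, Section 7.1], we obtain

$$|\hat\varphi(\xi)|\le C_K(1+|\xi|)^{-2\eta_0K+C\log K}.$$

Hence $\varphi$ has $\lfloor\eta_0K\rfloor$ continuous derivatives for large $K$. □
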